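# Phase-Type Fitting of a Random Growth Model: A Sharp Threshold for the Number of Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ringland [1] report that a three-parameter growth-and-stopping model fits hospital length of stay (LOS) as well as a larger Phase-Type model. We determine how many phases are needed to reproduce its LOS distribution. Let $m$ be the mean log-ratio of the discharge threshold to the admission charge. Fix the standard deviation $\sigma$ of the log-threshold, and suppose that the rate of charge-independent discharge is $O(1/(1+m))$. Then a small error $\varepsilon$ requires a number of phases of exact order $m^2+\ln(1/\varepsilon)$. When $1\ll\ln(1/\varepsilon)\ll m^2$, this number is asymptotic to $m^2/\sigma^2$. The lower bounds hold for all Phase-Type distributions, and Coxian distributions give the upper bounds. The main tool is a convolution theorem: a probability distribution is a limit of $n$-phase distributions centered at $\sqrt{vn}$ if and only if it has a normal factor of variance $v$.

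## 1 Introduction

Coxian Phase-Type distributions are a standard description of hospital LOS [3]. They are weakly dense among distributions on the half-line, so a competing model for LOS alone can improve on them only by using fewer parameters.

Zhang and Ringland [1] study a Random Growth process with a Random Stopping Time (RGRST), in which charge accumulates until discharge. They relate it to Phase-Type models in two ways. Their Proposition 3.4 writes the LOS density as a multiple of a Coxian density plus a remainder that decays exponentially in time. Their data analysis finds that the smallest member of their family, RGRST (1:1), does as well as a four-phase Coxian model. Neither statement says how many phases the model is worth. Zheng and Zhang [2] later treated the opposite direction, producing a given Coxian model from a suitably chosen RGRST process.

The closest general lower bounds concern spread. Aldous and Shepp [4] proved that an $n$-phase distribution with mean $m$ has variance at least $m^2/n$. O'Cinneide [5] strengthened this to domination of the Erlang distribution in convex order. For RGRST (1:1) without charge-independent discharge, the variance bound asks for about $m^2/(\sigma^2+\pi^2/4)$ phases to match two moments. On the side of upper bounds, the normal density has geometrically accurate approximations by sums of exponentials [6]. These use complex weights and exponents, and do not supply a Markov chain of the same size.

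In this paper we show that a limit of Phase-Type distributions must contain the normal limit of the Erlang distribution as a *convolution factor*, and that this is the only restriction. No convergence of moments is assumed. For RGRST (1:1), it follows that the threshold is $m^2/\sigma^2$, which exceeds the variance bound by the factor $1+\pi^2/(4\sigma^2)$. Under the assumptions in the abstract, the error is bounded away from zero at any fixed fraction of the threshold, and is exponentially small at any larger multiple. It never decays faster than geometrically in the number of phases.

Section 2 gives the convolution theorem. Section 3 applies it to the RGRST process. The longer proofs are in the appendices.

## 2 Phase-Type Distributions with Many Phases

**Definition 2.1.** $PH_n$ is the set of distributions of absorption times of continuous-time Markov chains with at most $n$ transient states. Their survival functions are $\alpha e^{At}\mathbf 1$, and an atom at zero is allowed. The Coxian subclass $Cox_n$ arises from chains that start in phase 1 or are absorbed at once, and that leave phase $i$ only for phase $i+1$ or for absorption.

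We use Cumani's theorem [7]: if the $n\times n$ matrix $A$ is triangular, the distribution belongs to $Cox_n$, whatever the initial vector $\alpha$.

Throughout, $Z$ is standard normal and $\varphi_\tau$ is the $N(0,\tau^2)$ density. The variable $\Gamma_n$ is Erlang with $n$ phases and mean one. We write $d_K$ and $d_{TV}$ for the Kolmogorov and total variation distances.

### 2.1 Limit Distributions

**Theorem 2.2.** *Let $m_k\to\infty$ and $0<v<\infty$.*

*(i) Suppose that $T_k\in PH_{n_k}$, that $\liminf m_k^2/n_k\ge v$, and that $T_k-m_k$ converges in distribution on $[-\infty,\infty]$ to $\nu$. Then*

$$\nu|_{\mathbb R}=\nu'*N(0,v)+\nu''$$

*for non-negative measures $\nu',\nu''$ with*

$$\nu''(\mathbb R)\le \frac{\nu(\{-\infty,+\infty\})}{e-1}.$$

*If $\nu(\{+\infty\})=0$, one can take $\nu''=0$.*

*(ii) Conversely, let $X$ have a probability distribution of the form $\nu'*N(0,v)$. Then there are $n_k\sim m_k^2/v$ and $T_k\in Cox_{n_k}$ with $d_{TV}(T_k-m_k,X)\to0$.*

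The proof rests on three lemmas. A subordinator is a non-decreasing Lévy process started at zero.

**Lemma 2.3.** *Every member of $PH_n$ is a mixture of distributions of $S(\Gamma_n)$, where $S$ is a subordinator independent of $\Gamma_n$.*

**Lemma 2.4.** *Let $T_k=S_k(\Gamma_{n_k})$ be of this form, with $m_k\to\infty$ and $m_k^2/n_k\to v$. If $T_k-m_k$ converges in distribution on $[-\infty,\infty]$ to $\rho$, then one of the following holds:*

*(I) $\rho|_{\mathbb R}=\rho'*N(0,v)$ for a non-negative measure $\rho'$;*

*(II) $\rho(\mathbb R)\le1/e$ and $\rho(\{+\infty\})>0$.*

For $0\le r\le1$, define

$$I(r)=\ln(2-r)-\frac{1-r^2}{2}=\int_r^1\frac{(1-x)^2}{2-x}\,dx\ \ge\ \frac{(1-r)^3}{6}. \tag{2.1}$$

**Lemma 2.5.** *Let $n\ge1$, $0\le r\le1$ and $\sigma>0$. Let $V$ be a sum of $l\ge0$ independent exponential variables, let $\Delta\ge0$ be any random variable, and let $D$ be exponential or identically infinite. If $Z,V,\Delta,D$ are independent, then*

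$$\min\Big\{D,\ \big(\sigma(r\sqrt n+Z)+V-\Delta\big)^+\Big\}$$

*is within total variation distance $2n^{1/4}e^{-nI(r)}$ of $Cox_{n+l}$.*

The lemmas are proved in Appendix A.

*Proof of Theorem 2.2.* (i) After adding unused phases, we may assume $m_k^2/n_k\to v$. Let $\mathcal P$ be the compact metric space of distributions on $[-\infty,\infty]$. By Lemma 2.3, the distribution of $T_k-m_k$ is the barycenter of a probability measure $Q_k$ on $\mathcal P$, carried by distributions of variables $S(\Gamma_{n_k})-m_k$.

Along a subsequence $Q_k\to Q$, and $Q$ has barycenter $\nu$. Every $\rho$ in the support of $Q$ is a limit of the kind in Lemma 2.4. The set $\mathcal G$ of distributions satisfying (I) is closed, by vague compactness of the measures $\rho'$.

For $\rho\in\mathcal G$, the function $e^{v\omega^2/2}\int_{\mathbb R}e^{i\omega x}\rho(dx)$ is continuous, positive definite and bounded by one. Integration against $Q$ preserves these properties. By Bochner's theorem, $\int_{\mathcal G}\rho|_{\mathbb R}\,dQ$ therefore has the form $\nu'*N(0,v)$.

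Let $\nu''$ be the integral over the complement of $\mathcal G$. There (II) holds almost surely, so $\rho(\mathbb R)\le\rho(\{\pm\infty\})/(e-1)$. This gives the mass bound. If $\nu(\{+\infty\})=0$, then (II) has $Q$-probability zero.

(ii) Write $X=X'+\sqrt v\,Z$ with independent summands, and drop the index $k$. Put

$$\xi=\frac{m+\sqrt m}{\sqrt v},\qquad n=\lceil\xi^2+\xi^{5/3}\rceil,\qquad r=\frac{\xi}{\sqrt n}.$$

Apply Lemma 2.5 with $\sigma=\sqrt v$, $V=0$, $D=\infty$ and $\Delta=(\sqrt m-X')^+$. The variable in that lemma equals $m+X$ with probability tending to one. By (2.1), $nI(r)\ge(1+o(1))\xi/48$, so the error tends to zero. ∎

#### 2.1.1 Comparison with the Variance Bound

Lemma 2.3 gives a coupling in which $\mathbb E(T\mid\Gamma_n)=\Gamma_n\,\mathbb ET$. Jensen's inequality then recovers the bounds of [4] and [5]. Theorem 2.2 refines those bounds in the way that Hájek's convolution theorem [8] refines the Cramér–Rao bound.

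The term $\nu''$ cannot be omitted. Arrange $n$ equal phases in a cycle with mean lap time $m/2$, and absorb with probability $1/2$ after each lap. If $m^2/n\to v$, the limit on $\mathbb R$ is $\frac14N(0,v/2)$. A cycle can thus produce a narrower peak, at the cost of placing mass far away.

## 3 Phase-Type Fitting of the RGRST Process

### 3.1 Distribution of LOS

In RGRST (1:1), the admission charge $Y_0$ is half-Cauchy with scale $\gamma$, and the potential charge at time $t$ is $Y_0e^{at}$. Given potential charge $y$, the probability of still being in hospital is

$$\tilde q_1(y,t)=e^{-st}\Big(1-\Phi\Big(\frac{\ln y-\mu}{\sigma}\Big)\Big).$$

These are Equations 2.13, 3.2 and 3.3 of [1] with one component and one phase. Here $s$ denotes the rate of that phase.

Choose the unit of time so that $a=1$, and put $m=\mu-\ln\gamma$. The variable $H=-\ln(Y_0/\gamma)$ has density and characteristic function

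$$h(x)=\frac1{\pi\cosh x},\qquad \hat h(\omega)=\frac1{\cosh(\pi\omega/2)}.$$

Its variance is $\pi^2/4$. Since $P(T>t)=\mathbb E\,\tilde q_1(Y_0e^t,t)$, the LOS can be written as

$$T=\min\{D,\ (m+\sigma Z+H)^+\}, \tag{3.1}$$

where $D$ is exponential with rate $s$ and $D,Z,H$ are independent.

We fix $\sigma>0$ and $K>0$, and assume

$$m\ge0,\qquad 0\le s\le\frac{K}{1+m}. \tag{3.2}$$

Some bound on $s$ is necessary, because $T$ is nearly exponential when $m$ and $sm$ are large. The variable $T$ has an atom of mass at most $1/2$ at zero. Conditioning on $T>0$ changes the errors below by a factor of at most four.

### 3.2 Number of Phases

Define

$$\underline d_n=\inf_{T'\in PH_n}d_K(T,T'),\qquad \overline d_n=\inf_{T'\in Cox_n}d_{TV}(T,T').$$

The best error for either class, in either distance, lies between these two numbers.

**Theorem 3.1.** *Assume (3.2), and put $n_*=m^2/\sigma^2$. For $n\ge1$ the following hold.*

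*(a) If $n\le(1-\delta)n_*$ with $0<\delta<1$, then $\underline d_n\ge c(\sigma,K,\delta)>0$.*

*(b) If $n\ge n_*$, then*

$$\overline d_n\le\exp\Big\{-nI\big(\sqrt{n_*/n}\big)+C(\sigma)\,n^{3/4}\Big\}.$$

*(c) For every $n$, $\underline d_n\ge c(\sigma,K)\,100^{-n}$, with $c(\sigma,K)>0$.*

The constant in (a) becomes very small near the threshold. When charge-independent discharge is negligible, we can determine its exponent.

**Theorem 3.2.** *Fix $\sigma>0$ and $u>0$. Let $m\to\infty$, $sm\to0$ and $m^2/n\to\sigma^2+u$. Then $\liminf\underline d_n$ and $\limsup\overline d_n$ are both of the form*

$$\exp\Big\{-(1+o(1))\frac{\pi^2\sigma^2}{2u^2}\Big\},$$

*where $o(1)$ refers to the subsequent limit $u\downarrow0$.*

The two theorems are proved in Appendices B and C.

### 3.3 Implications for the Efficiency of Fitting

Let $n(\varepsilon)$ be the least number of phases whose best error is at most $\varepsilon$. Either class and either distance may be used.

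**Corollary 3.3.** *Under (3.2) there are positive constants $c,C,\varepsilon_0$, depending only on $\sigma$ and $K$, such that*

$$c\Big(m^2+\ln\frac1\varepsilon\Big)\le n(\varepsilon)\le C\Big(m^2+\ln\frac1\varepsilon\Big)\qquad(0<\varepsilon\le\varepsilon_0).$$

*If $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(m^2)$, then $n(\varepsilon)\sim m^2/\sigma^2$.*

*Proof.* The lower bound follows from parts (a) and (c) of Theorem 3.1. The upper bound follows from (b), because $I(\sqrt{n_*/n})\ge I(1/2)>0$ when $n\ge4n_*$.

For the last claim, fix $\delta$. Part (a) eventually excludes $n\le(1-\delta)n_*$. Part (b) gives error $e^{-c'm^2}$, with $c'>0$, at $n=\lceil(1+\delta)n_*\rceil$. ∎

The corollary can be read in terms of a sample of $N$ independent stays from (3.1). Some Coxian model with $O(m^2+\ln N)$ phases has total variation error at most $N^{-2}$. Its whole sample is then within $1/N$ of the RGRST sample.

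In the other direction, for large $N$ and small $c$, every model with at most $c(m^2+\ln N)$ phases has Kolmogorov error above $N^{-1/3}$. The Kolmogorov–Smirnov test separates such a model from (3.1) with probability tending to one. In this sense the three parameters of RGRST (1:1) are worth a number of phases of order $m^2+\ln N$.

## 4 Discussion

For RGRST (1:1), the approximation in Proposition 3.4 of [1] can be replaced by one whose total variation error is geometric in the number of phases, and no faster decay is possible. The saving in parameters reported in [1] grows quadratically in $m$ and logarithmically in the sample size.

The fit in [1] has $m=2.96$ and $\sigma=0.81$. At these values $m^2/(\sigma^2+\pi^2/4)\approx2.8$, while $m^2/\sigma^2\approx13.4$. These figures are only indicative, since the threshold is asymptotic. They are consistent with a good four-phase fit, because Theorem 3.2 shows that the error below the threshold can be positive and still very small.

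Two questions remain. The first is the best geometric rate. For fixed parameters we have shown

$$\frac1{100}\le\liminf\underline d_n^{\,1/n}\le\limsup\overline d_n^{\,1/n}\le\frac{\sqrt e}{2},$$

and we have not determined the optimal base. The second concerns the larger mixtures in [1]. Geometric upper bounds extend to them, since the orders of triangular representations multiply under independent minima and add under mixing. Our lower bounds cover only the one-component model that was fitted.

## Appendix A

### A.1 Proof for Lemma 2.3

We use the last-exit decomposition familiar from loop-erased random walk [9, Chapter 9]. We first show by induction that every member of $PH_n$ is a finite mixture of distributions of

$$S_1(E_1)+\dots+S_n(E_n). \tag{A.1}$$

Here the $S_j$ are subordinators, possibly zero, the $E_j$ are standard exponential, and all are independent. The case $n=0$ is trivial, as is an atom at zero.

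Condition on the initial transient state $x$. Let $\lambda$ be its exit rate and $p<1$ its return probability. Let $g(z)$ be the Laplace transform of the duration of an excursion conditioned to return, with $g=1$ if $p=0$.

By the strong Markov property, the last exit time from $x$ is independent of the remaining time. Summing over the number of returns gives its Laplace transform

$$\frac{(1-p)\lambda}{\lambda+z-p\lambda g(z)}=\frac1{1+\psi(z)},\qquad \psi(z)=\frac{z+p\lambda(1-g(z))}{(1-p)\lambda}.$$

The function $\psi$ is the Laplace exponent of a drift plus a compound Poisson process. Thus the last exit time has the distribution of some $S_1(E_1)$.

The remaining time is the absorption time of the chain conditioned to avoid $x$. This is a Doob transform with at most $n-1$ transient states, so induction proves (A.1).

Finally, write $E_j=n\Gamma_n\pi_j$, where the Dirichlet vector $\pi$ is independent of $\Gamma_n$. Given $\pi$, the process $S(t)=\sum_jS_j(n\pi_jt)$ is a subordinator, and (A.1) equals $S(\Gamma_n)$. ∎

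### A.2 Proof for Lemma 2.4

We use the concentration inequality for infinitely divisible distributions [10, Chapter III]. If $X$ has Lévy measure $\Pi$, then, with an absolute constant $C$,

$$\sup_xP(x\le X\le x+1)\le C\Big(\int\min(y^2,1)\,\Pi(dy)\Big)^{-1/2}. \tag{A.2}$$

If $\rho(\mathbb R)=0$, then (I) holds. Otherwise there is $w$ such that $P(|T_k-m_k|\le w)$ stays bounded away from zero for large $k$. By independence of increments, this probability is at most

$$P(\Gamma_{n_k}<1/2)+\sup_xP(|S_k(1/2)-x|\le w).$$

The first term tends to zero. Hence (A.2) shows that the Lévy measures $\Pi_k$ of $S_k$ have $\int\min(y^2,1)\,\Pi_k(dy)$ bounded.

Separate the jumps larger than one, and write

$$S_k(t)=b_kt+M_k(t)+J_k(t).$$

Here $b_k\ge0$, the centered Lévy process $M_k$ has variance at most $Ct$, and $J_k$ is compound Poisson with positive jumps and rate at most $C$. Since $\mathbb E|\Gamma_{n_k}-1|\to0$, the increment of $M_k+J_k$ between times $1$ and $\Gamma_{n_k}$ tends to zero in probability. Therefore

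$$T_k=S_k(1)+b_k(\Gamma_{n_k}-1)+o_P(1). \tag{A.3}$$

Pass to a subsequence on which $b_k/m_k\to\beta\in[0,\infty]$, the rate of $J_k$ converges, and the jump distribution of $J_k/m_k$ converges on $[0,\infty]$. Then $T_k/m_k$ converges in distribution to $\beta+J$. After null jumps are discarded, $J$ is a sum of a Poisson number $N$ of independent, identically distributed jumps in $(0,\infty]$. The portmanteau theorem gives

$$0<\rho(\mathbb R)\le P(\beta+J=1),\qquad \rho(\{+\infty\})\ge P(\beta+J>1). \tag{A.4}$$

In particular $\beta\le1$.

Suppose $\beta=1$. By the central limit theorem, $b_k(\Gamma_{n_k}-1)$ converges to $N(0,v)$. It is independent of $S_k(1)-m_k$, which converges on $[-\infty,\infty]$ along a further subsequence. Thus (A.3) gives (I).

Suppose $\beta<1$. For any sequence of jumps, at most one partial sum equals $1-\beta$, and it is not the empty sum. Consequently

$$P(J=1-\beta)\le\max_{j\ge1}P(N=j)\le1/e.$$

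The left side is positive, so allowing one further jump shows that $P(J>1-\beta)>0$. Now (A.4) gives (II). ∎

### A.3 Proof for Lemma 2.5

Put $\xi=r\sqrt n$, $x=2\sqrt n$, $\lambda=x-\xi$ and $f(t)=\varphi_1(t-\xi)$. Let $He_j$ be the Hermite polynomials with generating function $e^{xt-t^2/2}$. Then

$$e^{\lambda t}f(t)=\varphi_1(\xi)e^{xt-t^2/2},\qquad \frac{d^j}{dt^j}\big(e^{\lambda t}f(t)\big)=He_j(x-t)\,e^{\lambda t}f(t).$$

On $(0,\infty)$ define

$$f_n(t)=\varphi_1(\xi)\sum_{j=0}^{n-1}He_j(x)\frac{t^je^{-\lambda t}}{j!}.$$

The recurrence $He_{j+1}(x)=xHe_j(x)-jHe_{j-1}(x)$ gives, by induction, $He_{j+1}(x)\ge\sqrt n\,He_j(x)>0$ for $j\le n$. Thus $f_n$ is a positive combination of Erlang densities with rate $\lambda$ and at most $n$ phases.

Taylor's formula gives

$$f(t)-f_n(t)=\int_0^t\frac{(t-y)^{n-1}e^{-\lambda(t-y)}}{(n-1)!}\,He_n(x-y)f(y)\,dy.$$

We integrate over $t>0$ and apply Cramér's inequality $|He_n(y)|\le1.09\sqrt{n!}\,e^{y^2/4}$ [11, 22.14.17]. Since $x/2\ge\xi$ and $n!\le e\,n^{n+1/2}e^{-n}$,

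$$
\begin{aligned}
\int_0^\infty|f-f_n|
&\le\frac{1.09\sqrt{n!}}{\sqrt{2\pi}\,\lambda^n}\,e^{x^2/4-\xi^2/2}\int_0^\infty e^{-(x/2-\xi)y-y^2/4}\,dy\\
&\le2n^{1/4}e^{-nI(r)}.
\end{aligned}
$$

Let $\tilde X$ have density $f$ on $(-\infty,0)$ and the appropriate multiple of $f_n$ on $(0,\infty)$. Normalization at most doubles the $L^1$ error, so

$$d_{TV}(\tilde X,\xi+Z)\le2n^{1/4}e^{-nI(r)}.$$

It remains to show that replacing $\xi+Z$ by $\tilde X$ produces a Coxian variable. Consider a chain in series, with $n$ phases of rate $\lambda/\sigma$ followed by the $l$ phases of $V$.

- Given $\tilde X>0$, the variable $\sigma\tilde X+V$ is an absorption time of this chain. Hence $(\sigma\tilde X+V-\Delta)^+$ is its residual life at the independent time $\Delta$.
- Given $\tilde X\le0$, the same expression is the residual life of $V$ at the independent time $\Delta-\sigma\tilde X$.

Taking residual lives and mixing change only the initial vector. Taking the minimum with $D$ subtracts a multiple of the identity from the generator. The generator remains triangular of order $n+l$, and Cumani's theorem applies. ∎

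## Appendix B

### B.1 Proof for Theorem 3.1(b)

The product formula $\cosh(\pi\omega/2)=\prod_{j\ge0}\big(1+\omega^2/(2j+1)^2\big)$ gives

$$H=\sum_{j\ge0}\frac{E_j-E_j'}{2j+1}$$

in distribution, with independent standard exponential variables. Put

$$l=\lceil n^{3/4}\rceil,\qquad b=1+n^{1/4},\qquad V=\sum_{j<l}\frac{E_j}{2j+1},\qquad R=H-V.$$

Then $R$ is independent of $V$, and is at most the part of the series with $j\ge l$. Since $\sum_{j\ge l}(2j+1)^{-2}\le1/(4l)$,

$$\mathbb Ee^{lR}\le\prod_{j\ge l}\Big(1-\frac{l^2}{(2j+1)^2}\Big)^{-1}\le e^{l/3}.$$

Hence $P(R>b)\le e^{-n}$.

By enlarging $C(\sigma)$, we may assume that $n$ is large. Set

$$n'=n-l,\qquad r=\frac{m}{\sigma\sqrt n}\le1,\qquad r'=\frac{m+b}{\sigma\sqrt{n'}}.$$

We have $0\le r'-r\le Cn^{-1/4}$. The function $I$ is Lipschitz and vanishes at 1. If $r'>1$, then $nI(r)\le Cn^{3/4}$ and the claim is trivial.

Otherwise apply Lemma 2.5 with $n'$, $r'$, $V$, $D$ and $\Delta=(b-R)^+$. On the event $R\le b$, the variable in that lemma equals (3.1). Thus

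$$\overline d_n\le2n^{1/4}e^{-n'I(r')}+e^{-n}\le e^{-nI(r)+Cn^{3/4}}.\qquad∎$$

### B.2 Proof for Theorem 3.1(c)

We remove $H$ by a convolution and then use the rank of a Hankel matrix, a standard lower bound in model reduction [12]. Constants depend only on $\sigma$ and $K$.

For real $t$, put $F(t)=e^{-st}P(m+\sigma Z+H>t)$. Suppose that $U(t)=\alpha e^{At}\mathbf 1$ is an $n$-phase survival function with $|U-F|\le\varepsilon$ on $[0,\infty)$.

Let $\eta=\sigma/100$ and $\tau^2=\sigma^2+\eta^2$, and define

$$k(x)=e^{\pi^2/(8\eta^2)}\varphi_\eta(x)\cos\frac{\pi x}{2\eta^2},\qquad \kappa(x)=-e^{-sx}k'(x).$$

The Fourier transform of $k$ is $e^{-\eta^2\omega^2/2}\cosh(\pi\omega/2)$. So $k*h=\varphi_\eta$, and integration by parts gives

$$(\kappa*F)(t)=e^{-st}\varphi_\tau(t-m).$$

Put $B=4\eta\sqrt n$. For $t\ge B$, define

$$W(t)=\int_{-\infty}^B\kappa(x)U(t-x)\,dx.$$

This has the form $\alpha e^{A(t-B)}w$ for a fixed vector $w$. Moreover,

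$$|W(t)-e^{-st}\varphi_\tau(t-m)|\le\varepsilon\|\kappa\|_1+\int_B^\infty|k'|\le C(\varepsilon+e^{-8n}). \tag{B.1}$$

Take $t_{ij}=m+B+(i+j)\tau/\sqrt n$ for $0\le i,j\le n$. The matrix $(W(t_{ij}))$ has size $n+1$ and rank at most $n$, so it is singular. The matrix that it approximates is

$$M_{ij}=e^{-st_{ij}}\varphi_\tau(t_{ij}-m)=c_0\,g_i\,g_j\,e^{-ij/n},$$

where

$$c_0=e^{-s(m+B)}\varphi_\tau(B),\qquad g_i=\exp\Big\{-\frac{s\tau i}{\sqrt n}-\frac{Bi}{\tau\sqrt n}-\frac{i^2}{2n}\Big\}.$$

By (3.2) and $B/\tau\le0.04\sqrt n$, we have $c_0g_ig_j\ge c\,e^{-1.09n}$.

The matrix $(e^{-ij/n})$ is a Vandermonde matrix. Its nodes $x_i=e^{-i/n}$ lie in $(0,1]$ and satisfy $|x_i-x_j|\ge|i-j|/(en)$. The entries of its inverse are coefficients of Lagrange polynomials, so their absolute values are at most

$$\max_i\frac{2^n(en)^n}{i!\,(n-i)!}\le(4e^2)^n.$$

Since $4e^{3.09}<88$, the entries of $M^{-1}$ are at most $C\,88^n$ in absolute value.

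A perturbation that makes $M$ singular has operator norm at least $1/\|M^{-1}\|$. Thus (B.1) gives

$$C(n+1)^2\,88^n(\varepsilon+e^{-8n})\ge1.$$

This proves the claim for all $n\ge n_0(\sigma,K)$. The remaining cases follow because $\underline d_n$ is non-increasing in $n$. ∎

### B.3 Proof for Theorem 3.1(a)

Suppose that the claim fails. Then there are parameters $(m_k,s_k)$ satisfying (3.2), orders $n_k\le(1-\delta)m_k^2/\sigma^2$, and $T_k\in PH_{n_k}$ whose Kolmogorov errors tend to zero.

Part (c) forces $n_k\to\infty$, hence $m_k\to\infty$ and $s_k\to0$. Along a subsequence $s_km_k\to K'\le K$. For every real $x$,

$$P(T_k-m_k>x)\to e^{-K'}P(\sigma Z+H>x).$$

The limit has no mass at $+\infty$. By Theorem 2.2(i), $\sigma Z+H$ has a normal factor of variance $v=\sigma^2/(1-\delta)$. Consequently

$$\frac{e^{-\sigma^2\omega^2/2}}{\cosh(\pi\omega/2)}\le e^{-v\omega^2/2}\qquad\text{for all real }\omega.$$

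Since $v>\sigma^2$, this is false for large $\omega$. ∎

## Appendix C

### C.1 Proof for the Lower Bound in Theorem 3.2

Put $X=\sigma Z+H$, $v=\sigma^2+u$ and $\varepsilon=\liminf\underline d_n$. By Theorem 3.1(a), $\varepsilon>0$.

Along a subsequence, nearly optimal approximants centered at $m$ converge to a distribution $\nu$ on $[-\infty,\infty]$. Because $sm\to0$, its tail function is within $\varepsilon$ of that of $X$. In particular $\nu(\{\pm\infty\})\le2\varepsilon$. Writing $\hat\nu$ for the Fourier transform of $\nu|_{\mathbb R}$, Theorem 2.2(i) gives

$$|\hat\nu(\omega)|\le e^{-v\omega^2/2}+2\varepsilon.$$

Let $L=\ln(1/\varepsilon)$. Since $P(|X|>x)\le Ce^{-x}$, both distributions have mass $O(\varepsilon)$ outside $[-L,L]$. Integration by parts on that interval gives

$$|\hat\nu(\omega)-\mathbb Ee^{i\omega X}|\le C\varepsilon(1+|\omega|L).$$

Take $\omega=\pi/u$, so that $u\omega^2/2=\pi\omega/2$. For small $u$,

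$$\mathbb Ee^{i\omega X}=e^{-v\omega^2/2}\frac{e^{\pi\omega/2}}{\cosh(\pi\omega/2)}\ge\frac32e^{-v\omega^2/2}.$$

Combining the three displays, we obtain

$$e^{-L}(1+L/u)\ge c\,\exp\Big\{-\frac{\pi^2(\sigma^2+u)}{2u^2}\Big\}.$$

Hence $L\le(1+o(1))\pi^2\sigma^2/(2u^2)$. ∎

### C.2 Proof for the Upper Bound in Theorem 3.2

We construct a distribution close to that of $X$ with a normal factor of variance $v=\sigma^2+u$.

Fix $0<\theta<1$ and $\zeta>0$. Put $\Omega=\theta\pi/u$ and $\chi=\mathbf 1_{[-\Omega,\Omega]}*\varphi_\zeta$, which extends to an entire function. Define a real, even function $p$ by

$$\hat p(\omega)=\frac{\chi(\omega)\,e^{u\omega^2/2}}{\cosh(\pi\omega/2)}.$$

We first show that $p>0$ for small $u$. For $|\operatorname{Im}\omega|\le2$ and $y=|\operatorname{Re}\omega|$,

$$|\chi(\omega)e^{u\omega^2/2}|\le C\exp\Big\{\frac{uy^2}{2}-\frac{((y-\Omega)^+)^2}{2\zeta^2}\Big\}\le C'e^{\theta\pi y/2},$$

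with constants independent of small $u$. Also, $\chi(\omega)e^{u\omega^2/2}\to1$ pointwise as $u\downarrow0$.

For $x\ge0$, move the Fourier inversion integral for $p(x)-h(x)$ to the line $\operatorname{Im}\omega=-2$. The pole at $-i$ contributes $o(1)e^{-x}$. By dominated convergence, the new line contributes $o(1)e^{-2x}$. Both estimates are uniform in $x$. Since $h(x)\ge e^{-|x|}/\pi$, we get $0<p\le2h$ for small $u$.

Next consider $g=h*\varphi_\sigma-p*\varphi_{\sqrt v}$. Its Fourier transform is $(1-\chi(\omega))e^{-\sigma^2\omega^2/2}\hat h(\omega)$. For real $\omega$,

$$0\le1-\chi(\omega)\le\exp\Big\{-\frac{((\Omega-|\omega|)^+)^2}{2\zeta^2}\Big\}.$$

Maximizing the product of the two Gaussian factors gives

$$\|g\|_\infty\le\varepsilon_1:=\exp\Big\{-\frac{\sigma^2\Omega^2}{2(1+\sigma^2\zeta^2)}\Big\}.$$

We also have $|g(x)|\le Ce^{-|x|}$, so $\|g\|_1\le C\varepsilon_1\ln(1/\varepsilon_1)$. Normalizing $p$ to a probability density at most doubles this error.

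Apply this construction with $u+u^2$ in place of $u$, and then apply Theorem 2.2(ii). This gives Coxian approximants to $m+X$ whose order is asymptotic to $m^2/(\sigma^2+u+u^2)$, which is eventually less than $n$. Taking positive parts and the minimum with $D$ increases neither the order nor the error. Therefore

$$\limsup\overline d_n\le\exp\Big\{-(1+o(1))\frac{\theta^2}{1+\sigma^2\zeta^2}\cdot\frac{\pi^2\sigma^2}{2u^2}\Big\}.$$

Letting $\theta\uparrow1$ and $\zeta\downarrow0$ completes the proof. ∎
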